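# Functional EM for Panel Count Data Converges Globally at Every Missingness Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreno et al. introduced a functional EM algorithm that estimates the mean function $\Lambda^*$ of a counting process from panel counts, some of which are missing. The existing guarantees need a small missingness probability $\epsilon$, a starting point near $\Lambda^*$, and an M-step confined to a ball around this unknown function. We remove all three requirements and determine the whole trajectory of the algorithm. Let $p=1-\epsilon>0$. With high probability, on one sample of size $n$, simultaneously for every initialization and every iteration $t$,

$$
\big\|\Lambda^{(t)}-\Lambda^*-\epsilon^t(\Lambda^{(0)}-\Lambda^*)\big\|\le C\left\{(np)^{-1/3}+\sqrt{\frac{\log n}{np^2}}\right\},
$$

where $C$ does not depend on $n$ or $\epsilon$. Both terms are sharp. The first is the minimax rate, and the second is caused by boundary regions from which sample EM cannot escape. Uniform strong consistency follows. We also prove global convergence for convex sieves, including monotone splines, and for response probabilities that vary between observations.

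## 1. Introduction

Studies of smoking and other health behaviors often prompt participants at random times and ask how many events have occurred since the previous prompt (Shiffman et al., 2008). The answers are panel counts: increments of a counting process over random intervals. The mean function of that process shows how the behavior accumulates in the population. Some answers are lost or too unreliable to use, and an estimator has to cope with their absence.

Moreno et al. (2020a) proposed a simple remedy. Each missing count is replaced by the corresponding increment of the current estimate, a complete-data estimator is fitted, and the two steps are repeated. Their main theorem bounds the error by a geometric term plus a sum of M-step errors. It gives strong consistency when the sample size may change between iterations. They leave open whether consistency can be both strong and uniform.

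The published version (Moreno et al., 2020b) contains the strongest guarantee we know of. It gives an error of order $\kappa^t+n^{-1/3}/(1-\kappa)$ for some $\kappa<1$, provided that $\epsilon<c/(3b+c)\le1/4$, where $c$ and $b$ are lower and upper bounds on increments. The initialization and every M-step are restricted to a small supremum-norm ball around $\Lambda^*$. The authors identify this restriction, and the assumption that counts are missing completely at random (MCAR), as limitations to be addressed.

This paper analyzes the algorithm without the ball and makes three contributions.

1. For every $\epsilon<1$ and every initialization, sample EM stays within statistical error of the path $\Lambda^*+\epsilon^t(\Lambda^{(0)}-\Lambda^*)$ for all $t$ (Theorem 2). This identifies the exact convergence factor and gives uniform strong consistency.
2. The statistical error in that statement has the correct order for all $n$ and $\epsilon$, including its logarithm (Theorem 3). In the worst case over designs, EM is minimax from every initialization precisely when $1-\epsilon\gtrsim n^{-1/4}(\log n)^{3/4}$, or when the minimax risk is itself of constant order.
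3. Global geometric convergence extends to convex sieves and to a class of missing-at-random mechanisms (Theorem 4).

The main difficulty is that an iterate can have tiny or zero increments on intervals whose counts are missing. The Kullback–Leibler divergence normally used to follow EM is then unbounded. We truncate it, and pay for the truncation with observed events in nearby intervals. The cost that remains is the second term of the bound.

## 2. Related Work

**Panel counts.** Wellner and Zhang (2000) proved consistency of the nonparametric maximum likelihood estimator (NPMLE), with the Poisson model serving only as a working likelihood. Wellner and Zhang (2007) obtained the rate $n^{-1/3}$ by bracketing, and Lu et al. (2007) obtained faster rates with monotone splines. Our concentration lemma uses the same kind of entropy argument. These papers study maximizers of a complete-data criterion. The closest work on the iterates of the missing-count algorithm is Moreno et al. (2020a,b).

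**EM theory.** Dempster et al. (1977) related the local speed of EM to the fraction of missing information. Balakrishnan et al. (2017) and Wu et al. (2016) developed the local population-to-sample analysis that Moreno et al. use. Mallik (2026) extends that local approach to misspecified and non-identifiable models.

Telescoping a Kullback–Leibler divergence along the iterates goes back to Csiszár and Tusnády (1984). It reappears in the mirror-descent view of EM (Kunstner et al., 2021; Aubin-Frankowski et al., 2022), and for convex models it gives a likelihood gap of order $1/t$. Proposition 2 applies this classical argument directly. Lemma 1 modifies it by truncating the divergence and moving the comparison point.

**Boundary fixed points.** For interval-censored data, it is well known that a fixed point of EM need not maximize the likelihood (Gentleman and Geyer, 1994). Theorem 3 determines how large a statistical error such boundary behavior can cause in the present model.

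## 3. Model

### 3.1. Complete Data

Let $N$ be a counting process on $[0,\tau]$ with mean function $\Lambda^*$. A participant is seen at random times $0=T_0<T_1<\dots<T_K\le\tau$, where $K\ge1$. Put $I_j=(T_{j-1},T_j]$ and $X_j=N(T_j)-N(T_{j-1})$. The parameter space is

$$
\Theta=\{\Lambda:[0,\tau]\to[0,U]\ :\ \Lambda\text{ is nondecreasing and right-continuous},\ \Lambda(0)=0\}.
$$

We regard $\Lambda\in\Theta$ also as a measure, and hence as a function of intervals: $\Lambda((\alpha,\beta])=\Lambda(\beta)-\Lambda(\alpha)$. A participant's working Poisson log-likelihood is $\sum_j\{X_j\log\Lambda(I_j)-\Lambda(I_j)\}$. The process $N$ need not be Poisson.

### 3.2. Missing Data

Let $R_j=1$ if $X_j$ is observed and $R_j=0$ otherwise. We see $(I_j,R_j,R_jX_j)_{j\le K}$ for $n\ge2$ independent, identically distributed participants. The data define three measures on the set of intervals:

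$$
\mu_n^o=\frac1n\sum_{i,j}R_{ij}\delta_{I_{ij}},\qquad
\mu_n^m=\frac1n\sum_{i,j}(1-R_{ij})\delta_{I_{ij}},\qquad
\xi_n=\frac1n\sum_{i,j}R_{ij}X_{ij}\delta_{I_{ij}}.
$$

Let $\mu_n=\mu_n^o+\mu_n^m$. We write $\nu\varphi=\int\varphi\,d\nu$. Inside such integrals, mean functions are always evaluated on intervals.

## 4. EM Algorithm

### 4.1. E-Step

Given a current estimate $a\in\Theta$, a missing count on $I$ is replaced by $a(I)$. This gives the $Q$-function of Moreno et al. (2020a):

$$
Q_n(b\mid a)=\xi_n(\log b)+\mu_n^m(a\log b)-\mu_n b,\qquad 0\log0=0 .
$$

The population version is $Q(b\mid a)=\mathbb E\,Q_n(b\mid a)$.

### 4.2. M-Step

The M-step maximizes $Q_n(\cdot\mid a)$ over all of $\Theta$. The objective is an upper semicontinuous function of the values of $b$ at the observation times, and those values range over a compact polytope. A maximizer therefore exists and can be chosen to be a step function. This is the NPMLE of Wellner and Zhang (2000), with upper bound $U$, applied to the filled-in counts.

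### 4.3. Algorithm

1. Choose any $\Lambda^{(0)}\in\Theta$, possibly using the data.
2. For $t=0,1,\dots$, let $\Lambda^{(t+1)}$ be any maximizer of $Q_n(\cdot\mid\Lambda^{(t)})$ over $\Theta$.

We call the result an *EM sequence*. Every iteration uses the same sample.

## 5. Theory

Sections 5.1 and 5.2 give the assumptions and notation. Section 5.3 solves the population iteration exactly, and Section 5.4 shows that sample EM follows it. Section 5.5 gives matching lower bounds. Section 5.6 treats other M-steps and missingness mechanisms.

### 5.1. Assumptions

There are constants $k_0,c,B>0$ for which the following hold. Statements about index $j$ are conditional on $K\ge j$.

1. $K\le k_0$.
2. $\Lambda^*\in\Theta$, and $\Lambda^*(I_j)\ge c$ almost surely.
3. $\mathbb E[X_j\mid I_j,R_j=1]=\Lambda^*(I_j)$ and $\mathbb E[e^{X_j/B}\mid I_j,R_j=1]\le2$.
4. $\mathbb P(R_j=1\mid I_j)=p=1-\epsilon\in(0,1]$.

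These conditions hold in the settings of Moreno et al. (2020a,b). Their analysis uses the same lower bound $c$. Assumption 3 holds whenever $N$ is independent of the schedule and the response indicators, and $N(\tau)$ has an exponential moment. We allow dependence among a participant's response indicators.

Unless stated otherwise, $C,C_1,c_1,\theta$ denote positive constants depending only on $(k_0,U,c,B)$. The value of $C$ may change between occurrences.

### 5.2. Measures, Distance, and Divergences

Abbreviate $g=\Lambda^*$ and let $\mu=\mathbb E\mu_n$. By Assumptions 3 and 4,

$$
\mathbb E\mu_n^o=p\mu,\qquad \mathbb E\mu_n^m=\epsilon\mu,\qquad \mathbb E\xi_n=pg\,\mu. \tag{1}
$$

Let $\|\cdot\|$ be the $L^2(\mu)$ norm, so that

$$
\|\Lambda_1-\Lambda_2\|^2=\mathbb E\sum_{j\le K}\{\Lambda_1(I_j)-\Lambda_2(I_j)\}^2 .
$$

This is the $d_2$ distance of Wellner and Zhang (2000), which Moreno et al. also use.

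The Poisson divergence is $D(f,a)=f\log(f/a)-f+a$, with $D(0,a)=a$. For $0<\eta\le U/2$, write $a_\eta=\max(a,\eta)$ and define the truncated divergence

$$
V(f,a)=f\log(f/a_\eta)-f+a+U\mathbf 1\{a<\eta\}.
$$

For $f,a\in[0,U]$,

$$
D(f,a)\ge\frac{(f-a)^2}{2U},\qquad V(f,a)\ge\frac{(f-a)^2}{2U}. \tag{2}
$$

The first bound holds because $(y\log y)''\ge1/U$ on $(0,U]$. For the second, $V=D$ when $a\ge\eta$, and otherwise $V(f,a)=D(f,\eta)+a-\eta+U\ge U/2$.

### 5.3. Population Theory

**Theorem 1** (Exact population path). *Under Assumptions 1–4, the maximizer of $Q(\cdot\mid a)$ over $\Theta$ is $p\Lambda^*+\epsilon a$, uniquely up to $\mu$-null sets. Population EM started at $\Lambda^{(0)}$ is therefore*

$$
\bar\Lambda^{(t)}=\Lambda^*+\epsilon^t(\Lambda^{(0)}-\Lambda^*).
$$

*Proof.* Let $h=pg+\epsilon a$, which lies in $\Theta$ by convexity. By (1), $Q(b\mid a)=\mu(h\log b-b)$. Hence $Q(h\mid a)-Q(b\mid a)=\mu D(h,b)$, and (2) applies. ∎

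### 5.4. Sample Theory

For $x\ge1$, define $r_n(x)>0$ by

$$
r_n(x)^2=(np)^{-2/3}+\frac{\log n+x}{np^2}.
$$

In the statements below, $a$ and $b$ play the role of consecutive sample iterates, and $f$ and $h$ that of consecutive population iterates. The progress made in one step is measured by

$$
G_n(f,h,b)=\xi_n\Big(\frac hb-1\Big)-\mu_n^o(h-b)+\mu_n^m\Big[(f-h)\log\frac h{b_\eta}-U\mathbf 1\{b<\eta\}\Big].
$$

**Lemma 1** (One-step inequality). *Let $\Theta'\subseteq\Theta$ be convex and let $a,f\in\Theta$. Suppose that $b$ maximizes $Q_n(\cdot\mid a)$ over $\Theta'$, and that $h\in\Theta'$ is positive on every sample interval. Then*

$$
\mu_n^mV(h,b)+G_n(f,h,b)\le\mu_n^mV(f,a).
$$

*If $f=a$, the right side may be replaced by $0$.*

*Proof.* See Appendix A.1.

The next lemma says that a mean function that is nearly flat on many sample intervals must also be nearly flat on intervals where events were observed.

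**Lemma 2** (Flat intervals). *Under Assumptions 1–4, with probability at least $1-e^{-x}$, for all $b\in\Theta$ and $y>0$,*

$$
p\,\mu_n\{b<y\}\le C_1\Big[\xi_n\{b<2y\}+\frac{\log n+x}{n}\Big].
$$

*Proof.* See Appendix A.2.

From now on, fix

$$
\theta=\min\Big\{\frac{c}{2e^3},\frac{c}{16UC_1}\Big\},\qquad \eta=\frac{\theta p^2}{2}. \tag{3}
$$

**Proposition 1** (Uniform progress). *Under Assumptions 1–4, the following holds with probability at least $1-e^{-x}$. For all $s\in[p,1]$ and all $f,b\in\Theta$ such that $h=pg+\epsilon f$ satisfies $h\ge sg$ on every interval,*

$$
G_n(f,h,b)\ge\frac p2\,\mu_n^mV(h,b)+c_1p\|h-b\|^2-Cp\,s^{-3/4}r_n(x)^2 .
$$

*Proof.* See Appendix A.4.

The exponent $3/4$ matters only because it is less than one. This keeps the accumulated error of the early iterations bounded independently of $p$.

**Theorem 2** (Main result). *Under Assumptions 1–4, for every $x\ge1$, with probability at least $1-e^{-x}$, every EM sequence satisfies*

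$$
\sup_{t\ge0}\big\|\Lambda^{(t)}-\Lambda^*-\epsilon^t(\Lambda^{(0)}-\Lambda^*)\big\|\le C\,r_n(x).
$$

*In particular, for all $t$,*

$$
\Big|\,\|\Lambda^{(t)}-\Lambda^*\|-\epsilon^t\|\Lambda^{(0)}-\Lambda^*\|\,\Big|\le C\,r_n(x).
$$

*Proof.* See Appendix A.5.

Let $\Delta_n$ be the supremum of $\|\Lambda^{(t)}-\bar\Lambda^{(t)}\|$ over all initializations, all EM sequences and all $t$. Probabilities and expectations involving it are understood as outer ones where necessary.

**Corollary 1** (Uniform strong consistency). *For a fixed model satisfying Assumptions 1–4, $\Delta_n=O(n^{-1/3})$ almost surely. Consequently, for any $t_n\to\infty$, $\|\Lambda^{(t_n)}-\Lambda^*\|\to0$ almost surely, uniformly over EM sequences. The rate is $O(n^{-1/3})$ as soon as $\epsilon^{t_n}\le n^{-1/3}$.*

*Proof.* Take $x=2\log n$ and apply the Borel–Cantelli lemma. Then use $\|\Lambda^{(0)}-\Lambda^*\|\le U\sqrt{k_0}$. ∎

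The case $t=1$ shows that the sample M-step converges to the population M-step almost surely and uniformly over $\Theta$. This answers the question of Moreno et al. (2020a).

### 5.5. Lower Bounds

Let $\mathcal P_p$ be the class of models satisfying Assumptions 1–4 with $\tau=1$, $k_0=U=B=2$ and $c=1/8$.

**Theorem 3** (Sharpness). *There are absolute constants $c_0,p_0,N_0>0$ such that the following hold.*

*(a) Every estimator $\hat\Lambda$ satisfies $\sup_{\mathcal P_p}\mathbb E\|\hat\Lambda-\Lambda^*\|^2\ge c_0\min\{1,(np)^{-2/3}\}$.*

*(b) Suppose $p\le p_0$ and $np\ge N_0$. For some model in $\mathcal P_p$, with probability at least $1/2$ there is an initialization from which every EM sequence satisfies*

$$
\inf_{t\ge0}\|\Lambda^{(t)}-\Lambda^*\|^2\ge c_0\min\Big\{1,\frac{\log(1/p)}{np^2}\Big\}.
$$

*(c) For all $n\ge2$ and $p\in(0,1]$, up to absolute constants,*

$$
\sup_{\mathcal P_p}\mathbb E\,\Delta_n^2\asymp\min\Big\{1,\ (np)^{-2/3}+\frac{\log n}{np^2}\Big\}.
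$$

*Proof.* See Appendix B. The examples use Poisson processes and independent MCAR indicators.

The two terms balance at $p=n^{-1/4}(\log n)^{3/4}$. Above this level, EM reaches the minimax rate from every start in $O(p^{-1}\log n)$ iterations. Well below it, some starts prevent this. A start with positive increments still reaches the minimax rate, although our bound on the number of iterations is then polynomial.

**Proposition 2** (Positive initializations). *Under Assumptions 1–4, with probability at least $1-e^{-x}$, every EM sequence satisfies, for all $t\ge1$,*

$$
\|\Lambda^{(t)}-\Lambda^*\|^2\le C\Big[\frac{\mu_n^mD(\Lambda^*,\Lambda^{(0)})}{pt}+(np)^{-2/3}+\frac x{np}\Big].
$$

*Proof.* See Appendix C.1. The first term is finite whenever $\Lambda^{(0)}$ is strictly increasing.

### 5.6. Extending to Other Methods and Mechanisms

Replace Assumption 4 by the following condition.

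4′. For some $p\in(0,1]$ and $\kappa\ge1$, $\ p\le\mathbb P(R_j=1\mid I_j)\le\kappa p$.

Any response probability bounded away from zero satisfies this. For a general counting process, Assumptions 3 and 4′ allow the response to depend on the schedule. For a Poisson process independent of the schedule, it may also depend on earlier counts and earlier responses, because increments are independent.

**Theorem 4.** *Suppose Assumptions 1–3 and 4′ hold. Let $\Theta_n\subseteq\Theta$ be a deterministic convex set over which the M-steps are taken, and assume that they have maximizers. Fix $h\in\Theta_n$ with $h\ge c/2$ $\mu$-almost everywhere. With probability at least $1-e^{-x}$, for every initialization in $\Theta$ and every $t\ge1$,*

$$
\|\Lambda^{(t)}-\Lambda^*\|^2\le C\Big[\log(e/p)\,(1+p/2)^{-t}+\|h-\Lambda^*\|^2+r_n(x)^2\Big],
$$

*where $C$ may also depend on $\kappa$. If $\Theta_n$ has a $1/n$-net in supremum norm with at most $n^d$ elements, the term $(np)^{-2/3}$ in $r_n(x)^2$ may be replaced by $d\log n/(np)$.*

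*Proof.* See Appendix C.2.

For example, take B-splines with $J$ nondecreasing coefficients in $[0,U]$, the first equal to zero. Rounding the coefficients shows that $d\le CJ$ is admissible. Suppose the approximation error is $O(J^{-\beta})$ in supremum norm and $p$ is fixed. Then $J\asymp(n/\log n)^{1/(2\beta+1)}$ gives error $O_P((\log n/n)^{\beta/(2\beta+1)})$ after $O(\log n)$ iterations from any start. This provides the spline extension suggested in Section 5.5 of Moreno et al. (2020a).

## 6. Discussion

Functional EM needs neither a good starting point nor a small missingness probability. Under MCAR, its error shrinks by the factor $\epsilon$ at each step until it reaches a statistical floor, and we have determined the worst-case order of that floor.

Our results are theoretical, and we report no new experiments. Like the earlier analyses, they assume exact M-steps, an upper bound $U$, and a positive lower bound on the true increments. The unfavorable start in Theorem 3(b) depends on the data. We do not know whether a fixed start with positive increments reaches the minimax rate geometrically fast when $p\ll n^{-1/4}(\log n)^{3/4}$.

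## A. Proofs Related to Theorem 2

We work on the almost sure event that $g\ge c$ on every sample interval. Since $x\ge1$, a union bound over a bounded number of events only changes constants.

### A.1. Proof of Lemma 1

We have $Q_n(b\mid a)\ge Q_n(h\mid a)>-\infty$. Thus $b$ is positive wherever its logarithm has a positive coefficient in $Q_n$. The derivative of $Q_n(\cdot\mid a)$ at $b$ in the direction $h-b$ is nonpositive:

$$
\xi_n\Big(\frac hb-1\Big)-\mu_n^o(h-b)+\mu_n^m\Big(\frac{ah}b-a-h+b\Big)\le0. \tag{4}
$$

Here $ah/b$ means $0$ when $a=0$.

On each missing interval,

$$
\frac{ah}{b}+U\mathbf 1\{a<\eta\}\ge\frac{a_\eta h}{b_\eta}\ge f+f\log\frac{a_\eta}{f}+f\log\frac h{b_\eta}.
$$

The first inequality is immediate if $a\ge\eta$. Otherwise it follows from $a_\eta\le b_\eta$ and $h\le U$. The second is $y\ge f+f\log(y/f)$, whose right side is read as $0$ when $f=0$. Consequently

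$$
\frac{ah}b-a\ge f\log\frac h{b_\eta}-V(f,a). \tag{5}
$$

By the definition of $V$,

$$
f\log\frac h{b_\eta}-h+b=V(h,b)+(f-h)\log\frac h{b_\eta}-U\mathbf 1\{b<\eta\}.
$$

Substituting these two relations into (4) proves the first claim. If $f=a$, then $ah/b-a\ge a(h/b_\eta-1)\ge f\log(h/b_\eta)$, so (5) holds without its last term. ∎

### A.2. Proof of Lemma 2

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of events of VC dimension at most $2$, with probability at least $1-e^{-x}$, every event $S$ in the class satisfies

$$
\mathbb P_nS\le2\,\mathbb PS+C\omega,\qquad \mathbb PS\le2\,\mathbb P_nS+C\omega,\qquad \omega=\frac{\log n+x}n .
$$

For an interval $J=(\alpha,\beta]$, let $S_j(J)=\{K\ge j,\ I_j\subseteq J\}$ and $S_j'(J)=S_j(J)\cap\{R_jX_j\ge1\}$. As $J$ varies, these are quadrants in $(T_{j-1},T_j)$ intersected with a fixed event. Both classes therefore have VC dimension at most $2$.

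Given $I_j$ and $R_j=1$, the count $X_j$ has mean at least $c$ and second moment at most $4B^2$. By Cauchy–Schwarz, it is positive with probability at least $c^2/(4B^2)$. Hence $p\,\mathbb PS_j(J)\le C\,\mathbb PS'_j(J)$. Applying the two deviation inequalities and summing over $j\le k_0$ gives

$$
p\,\mu_n\{I:I\subseteq J\}\le C\,\xi_n\{I:I\subseteq J\}+C\omega\qquad\text{for all }J. \tag{6}
$$

For each integer $l\ge1$ with $lc\le\Lambda^*(\tau)$, let $z_l=\inf\{z:\Lambda^*(z)\ge lc\}$. There are at most $U/c$ such points. If $g((\alpha,\beta])\ge c$, then $\Lambda^*(\alpha)<lc\le\Lambda^*(\beta)$ for some $l$, and right-continuity gives $z_l\in(\alpha,\beta]$. So every sample interval contains some $z_l$.

Given $b$ and $y$, let $J_l$ be the union of the sample intervals $I$ with $z_l\in I$ and $b(I)<y$. If nonempty, $J_l$ is an interval and equals the union of at most two of them. Thus $b(J_l)<2y$, and

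$$
\mu_n\{b<y\}\le\sum_l\mu_n\{I\subseteq J_l\},\qquad \xi_n\{I\subseteq J_l\}\le\xi_n\{b<2y\}.
$$

Summing (6) over $l$ completes the proof. ∎

### A.3. A Concentration Lemma

**Lemma 3.** *Let $\nu_n=n^{-1}\sum_{i,j}Z_{ij}\delta_{I_{ij}}$ have mean $\nu$. Suppose that the weights are nonnegative functions of each participant's data and satisfy $\mathbb E[Z_j^k\mid I_j]\le w\,k!\,B_1^k$ for all $k\ge1$, where $w\in(0,1]$. Let $\Phi:[0,U]^4\to[-1,1]$ be $A$-Lipschitz, with $A\ge1$. For $\gamma\in(0,1]$ and $x\ge1$, with probability at least $1-e^{-x}$, every $\varphi=\Phi(\Lambda_1,\dots,\Lambda_4)$ with $\Lambda_1,\dots,\Lambda_4\in\Theta$ satisfies*

$$
|(\nu_n-\nu)\varphi|\le w\Big[\gamma\|\varphi\|^2+C_\gamma\Big\{\Big(\frac A{nw}\Big)^{2/3}+\frac x{nw}\Big\}\Big].
$$

*The constant $C_\gamma$ depends only on $(\gamma,k_0,U,B_1)$.*

The lemma applies to $\xi_n$ and $\mu_n^o$ with $w=p$, and to $\mu_n^m$ with $w=1$.

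*Proof.* We use two standard results.

(i) For any probability measure on the line, the monotone functions with values in $[0,U]$ have $L^2$ bracketing entropy at most $CU/\delta$ at width $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

(ii) Suppose that the functions $\psi$ of a countable class satisfy $\mathbb P|\psi|^k\le\frac{k!}2\sigma^2\lambda^{k-2}$ for all $k\ge2$. Suppose also that, for each $\delta>0$, the class is covered by at most $e^{H(\delta)}$ brackets whose widths satisfy the same bounds with $\delta$ in place of $\sigma$. Then, with probability at least $1-2e^{-y}$,

$$
\sup_\psi|(\mathbb P_n-\mathbb P)\psi|\le C\Big[\frac1{\sqrt n}\int_0^\sigma\!\sqrt{H(\delta)}\,d\delta+\frac{(\lambda+\sigma)H(\sigma)}n+\sigma\sqrt{\frac yn}+\frac{\lambda y}n\Big],
$$

with $C$ absolute (Massart, 2007, Theorem 6.8 and Corollary 6.9).

Every element of $\Theta$ is a pointwise limit of step functions from a fixed countable subset of $\Theta$, so countability causes no difficulty.

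Apply (i) to the normalized sum of the two endpoint marginals of $\mu$. Brackets for the four mean functions give brackets for their increments. Taking the infimum and supremum of $\Phi$ over the resulting boxes gives brackets for $\varphi$ with values in $[-1,1]$. Their entropy at $L^2(\mu)$-width $\delta$ is at most $CA/\delta$.

For any function $\chi$ of intervals with $|\chi|\le2$, and any $k\ge2$,

$$
\mathbb E\Big|\sum_{j\le K}Z_j\chi(I_j)\Big|^k\le k!\,(2k_0B_1)^k\,w\|\chi\|^2 . \tag{7}
$$

So (ii) applies to $\psi=\sum_jZ_j\varphi(I_j)$ over $\|\varphi\|\le\rho$, with $\sigma=C\sqrt w\rho$, $\lambda=C$ and $H(\delta)=CA\sqrt w/\delta$. For $\rho\le2\sqrt{k_0}$ it gives

$$
\sup_{\|\varphi\|\le\rho}|(\nu_n-\nu)\varphi|\le Cw\Big[\sqrt{\frac{A\rho}{nw}}+\frac A{nw\rho}+\rho\sqrt{\frac y{nw}}+\frac y{nw}\Big]. \tag{8}
$$

Put $\rho_0^2=(A/(nw))^{2/3}+x/(nw)$. If $\rho_0>1$, Bernstein's inequality gives $\nu_n1+\nu1\le C(w+x/n)\le Cw\rho_0^2$ with the required probability, and the lemma follows.

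Otherwise, use (8) with $\rho=2^l\rho_0$ and $y=x+l+2$, for $l=0,1,\dots$ up to the first $l$ with $\rho\ge\sqrt{k_0}$. The failure probabilities sum to less than $e^{-x}$. The right side of (8) is at most $Cw\,2^l(l+3)\rho_0^2$. Given $\varphi$, take the least $l$ with $\|\varphi\|\le2^l\rho_0$. If $l=0$, the claim follows. If $l\ge1$, it follows from $\|\varphi\|^2\ge4^{l-1}\rho_0^2$ and $C2^l(l+3)\le\gamma4^{l-1}+C_\gamma$. ∎

### A.4. Proof of Proposition 1

By rounding $s$ down, it suffices to treat $s=2^{-k}\ge p/2$ with $k\ge0$ an integer. We may assume that $b>0$ wherever $\xi_n$ has mass, since otherwise $G_n=+\infty$. Set

$$
v=\theta s,\qquad b_v=\max(b,v),\qquad u=\log(h/b_v),\qquad L=\log(U/v).
$$

By (3), $\eta\le pv$ and $3\le L\le C(k+1)$. On intervals with $g\ge c$ we have $h\ge sc\ge2e^3v$, and hence $|u|\le L$.

**Step 1: decomposition.** We claim that

$$
\frac hb-1\ge u+\frac{u^2}{2+L}+\frac{sc}{2b}\mathbf 1\{b<2v\}. \tag{9}
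$$

If $b\ge2v$, then $h/b=e^u$, and we use $e^u-1-u\ge u^2/(2+|u|)$. This is clear for $u\ge0$. For $u<0$ it is equivalent to $\tanh(|u|/2)\le|u|/2$. If $b<2v$, then $u\ge3$, so

$$
\frac hb\ge\frac h{2b}+\frac{e^u}2\ge\frac{sc}{2b}+1+u+\frac{u^2}2 .
$$

This proves (9).

Now $\log(h/b_\eta)=u+\log(b_v/b_\eta)$, where the last term is nonnegative. Also $f-h=p(f-g)$. Therefore

$$
G_n(f,h,b)-\frac p2\mu_n^mV(h,b)\ge G'+G'',
$$

where

$$
G'=\xi_n\Big(u+\frac{u^2}{2+L}\Big)-\mu_n^o(h-b)+p\,\mu_n^m\Big[\Big(f-g-\frac h2\Big)u+\frac{h-b}2\Big],
$$

$$
G''=\frac{sc}2\,\xi_n\Big(\frac{\mathbf 1\{b<2v\}}b\Big)-2U\mu_n\Big[p\log\frac{b_v}{b_\eta}+\mathbf 1\{b<\eta\}\Big].
$$

**Step 2: the small increments.** We have

$$
\log\frac{b_v}{b_\eta}=\int_\eta^v\mathbf 1\{b<y\}\frac{dy}y .
$$

Both $\int_\eta^v\mathbf 1\{b<2y\}\,dy/y$ and $p^{-1}\mathbf 1\{b<2\eta\}$ are at most $(2v/b)\mathbf 1\{b<2v\}$. On the event of Lemma 2, it follows that

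$$
\mu_n\Big[p\log\frac{b_v}{b_\eta}+\mathbf 1\{b<\eta\}\Big]\le4C_1v\,\xi_n\Big(\frac{\mathbf 1\{b<2v\}}b\Big)+C_1\Big(\log\frac v\eta+\frac1p\Big)\frac{\log n+x}n .
$$

By (3), $8UC_1v\le sc/2$. Moreover $\log(v/\eta)\le\log(2/p^2)\le2/p$. Hence

$$
G''\ge-C\,\frac{\log n+x}{np}\ge-Cp\,r_n(x)^2. \tag{10}
$$

**Step 3: the population value of $G'$.** Let $\bar G'$ be obtained from $G'$ by replacing the three empirical measures with their means (1). Since $\epsilon(f-g)=h-g$,

$$
\bar G'=p\,\mu\Big[\frac{gu^2}{2+L}+\Big(1-\frac\epsilon2\Big)(hu-h+b)\Big].
$$

If $b\ge v$, then $hu-h+b=D(h,b)$. If $b<v$, then $u\ge3$ and $b<h$, so $hu-h+b\ge2h\ge(h-b)^2/U$. In both cases,

$$
hu-h+b\ge\frac{(h-b)^2}{2U}. \tag{11}
$$

Thus

$$
\bar G'\ge p\Big[\frac{c\|u\|^2}{2L}+\frac{\|h-b\|^2}{4U}\Big]. \tag{12}
$$

**Step 4: fluctuations.** Consider the functions

$$
\varphi_1=\frac1{2L}\Big(u+\frac{u^2}{2+L}\Big),\qquad
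\varphi_2=\frac{(f-g-h/2)\,u}{2UL},\qquad
\varphi_3=\frac{h-b}U .
$$

Extend them to all $(f,g,h,b)\in[0,U]^4$ by putting $u=\log(\max(h,v)/b_v)$. They are bounded by $1$ and are $C/s$-Lipschitz. Also $|\varphi_1|,|\varphi_2|\le|u|/L$.

Apply Lemma 3 to $\xi_n\varphi_1$, $\mu_n^m\varphi_2$, $\mu_n^o\varphi_3$ and $\mu_n^m\varphi_3$. Use the confidence parameter $x+k+3$, which permits a union bound over $k$. The terms involving $\mu_n^m$ carry a factor $p$ in $G'$, so

$$
|G'-\bar G'|\le C\gamma p\Big[\frac{\|u\|^2}L+\|h-b\|^2\Big]+C_\gamma pL\Big[(snp)^{-2/3}+\frac{x+k}{np}\Big].
$$

Choose $\gamma$ so that the first term is at most half the right side of (12). Since $L\le C(k+1)$ and $s=2^{-k}$, the second term is at most $Cp\,s^{-3/4}r_n(x)^2$. Together with (10), this proves the proposition. ∎

### A.5. Proof of Theorem 2

Write $r=r_n(x)$ and work on the event of Proposition 1. Fix any EM sequence. Put $W_0=0$ and $W_t=\mu_n^mV(\bar\Lambda^{(t)},\Lambda^{(t)})$ for $t\ge1$. These numbers are nonnegative by (2).

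For $t\ge1$, we have $\bar\Lambda^{(t)}=pg+\epsilon\bar\Lambda^{(t-1)}\ge s_tg$ on every interval, where

$$
s_t=1-\epsilon^t\ge\max\big\{p,\tfrac12\min(1,pt)\big\}.
$$

Apply Lemma 1 and Proposition 1 with $(a,b,f,h)=(\Lambda^{(t-1)},\Lambda^{(t)},\bar\Lambda^{(t-1)},\bar\Lambda^{(t)})$. At $t=1$ we have $f=a$, so the second claim of Lemma 1 applies. For all $t\ge1$, we obtain

$$
\Big(1+\frac p2\Big)W_t+c_1p\|\Lambda^{(t)}-\bar\Lambda^{(t)}\|^2\le W_{t-1}+Cp\,s_t^{-3/4}r^2. \tag{13}
$$

Iterating, and separating the indices $i\le1/p$ from the rest,

$$
W_t\le Cpr^2\sum_{i=1}^t\Big(1+\frac p2\Big)^{-(t-i+1)}s_i^{-3/4}
\le Cr^2\Big[p\sum_{1\le i\le1/p}(pi)^{-3/4}+p\sum_{j\ge1}\Big(1+\frac p2\Big)^{-j}\Big]\le Cr^2 .
$$

If $p\ge1/2$, then $s_t\ge1/2$, and (13) gives $\|\Lambda^{(t)}-\bar\Lambda^{(t)}\|^2\le Cr^2$.

If $p<1/2$, then $\epsilon>1/2$. Apply Lemma 3 to $\mu_n^m$ with $\varphi=(h-b)^2/U^2$ and $\gamma=1/4$. With probability at least $1-e^{-x}$,

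$$
\tfrac14\|h-b\|^2\le\mu_n^m(h-b)^2+Cr^2\le2U\mu_n^mV(h,b)+Cr^2\qquad\text{for all }h,b\in\Theta, \tag{14}
$$

where the last step uses (2). The bound on $W_t$ again gives the result. None of the events used depends on the EM sequence. ∎

## B. Proofs Related to Theorem 3

In both constructions, $N$ is Poisson and the response indicators are independent Bernoulli$(p)$ variables. The process, the schedule and the indicators are mutually independent. All counts have mean at most $1$, so Assumption 3 holds with $B=2$.

### B.1. Proof of Part (a)

Let $K=1$, with $T_1$ uniform on $[1/2,1]$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$ with $|\psi'|\le1/4$. For $m=\lceil(np)^{1/3}\rceil$ and $\omega\in\{0,1\}^m$, define

$$
\Lambda_\omega(z)=z+\frac1m\sum_{i=1}^m\omega_i\,\psi\big(2m(z-\tfrac12)-i+1\big).
$$

Each $\Lambda_\omega$ has derivative in $[1/2,3/2]$, and $1/2\le\Lambda_\omega(T_1)\le1$. The squared distance $\|\Lambda_\omega-\Lambda_{\omega'}\|^2$ equals $m^{-3}\int\psi^2$ times the Hamming distance between $\omega$ and $\omega'$.

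Since $D(f,a)\le(f-a)^2/a$, the Kullback–Leibler divergence between the sample laws at neighboring $\omega$ is at most $2np\,m^{-3}\int\psi^2\le1/8$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of $\omega$ has maximal expected Hamming loss at least an absolute constant times $m$. Replacing $\hat\Lambda$ by the nearest $\Lambda_\omega$ at most doubles its error. Its maximal squared risk is therefore at least a constant times $m^{-2}$. ∎

### B.2. Proof of Part (b)

**The design.** Let $\Lambda^*(z)=z$, and set

$$
k=\Big\lfloor\frac1{2000p}\Big\rfloor,\qquad q=\min\Big\{\frac1{500},\frac{k\log k}{4np}\Big\},\qquad z_i=\frac18+\frac i{8k},\qquad J_i=(z_i,z_i+\tfrac12].
$$

With probability $1-q$, a participant has the single interval $(0,1]$, which we call *common*. For each $i=1,\dots,k$, with probability $q/k$ the participant has the two intervals $(0,z_i]$ and $J_i$, which we call *rare*. This model belongs to $\mathcal P_p$. By taking $p_0$ small and $N_0$ large, we can make $k$, $np$ and

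$$
nq/k\ge\min\{4np,\ (\log k)/(4p)\}
$$

as large as we wish.

**An event of probability at least $1/2$.** Consider the following three conditions.

- (E1) $\xi_n(\text{rare})+\mu_n^o(\text{rare})\le30pq$.
- (E2) $\xi_n(\text{common})\ge p/2$ and $\mu_n^o(\text{common})\le2p$.
- (E3) For some $l$, $\mu_n^o\{J_l\}=0$ and $\mu_n^m\{J_l\}\ge q/(2k)$.

The left side of (E1) has mean at most $3pq$, so (E1) fails with probability at most $1/10$. By Chebyshev's inequality, (E2) fails with probability at most $C/(np)$.

For (E3), let $O_i$ be the number of observed counts on $J_i$. Then

$$
\mathbb P(O_i=0)=(1-pq/k)^n\ge e^{-2npq/k}\ge k^{-1/2}.
$$

These events are pairwise negatively correlated, because $(1-2pq/k)^n\le(1-pq/k)^{2n}$. The number of them that occur thus has mean at least $\sqrt k$ and variance at most its mean. So some $O_l$ is zero, except with probability at most $k^{-1/2}$. By Markov's inequality, $\sum_iO_i\le n/4$ except with probability at most $4pq$.

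Condition on which participants contribute to each $O_i$, and let $l$ be the first index with $O_l=0$. Each remaining participant independently has a missing count on $J_l$ with probability at least $\epsilon q/k$. If $\epsilon\ge0.9$ and $\sum_iO_i\le n/4$, the number of these is binomial with mean at least $0.675\,nq/k$. It is at least $nq/(2k)$ except with probability at most $Ck/(nq)$.

For suitable $p_0$ and $N_0$, conditions (E1)–(E3) therefore hold together with probability at least $1/2$. We work on this event.

**A penalized likelihood.** Let $\ell_n(b)=\xi_n(\log b)-\mu_n^ob$ be the observed-data log-likelihood. Whenever $\ell_n(a)$ is finite,

$$
Q_n(b\mid a)-Q_n(a\mid a)=\ell_n(b)-\ell_n(a)-\mu_n^mD(a,b). \tag{15}
$$

Put $w=500pq$. Then $w\le p$, and $\mu_n^m\{J_l\}\ge2w$ by (E3). Let $\mathcal S$ be the set of maximizers over $\Theta$ of

$$
F(b)=\ell_n(b)-w\,b(J_l).
$$

It is nonempty by the argument of Section 4.2, and the maximum is finite.

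**Every $b\in\mathcal S$ is flat on $J_l$.** We first show that $b(1)\ge1/8$. This is clear if $b(1)=U$. Otherwise, the derivative of $\lambda\mapsto F(\lambda b)$ vanishes at $\lambda=1$. By (E1) and (E2),

$$
p/2\le\xi_n1=\mu_n^ob+w\,b(J_l)\le(\mu_n^o1+w)\,b(1)\le4p\,b(1).
$$

Now suppose that $y=b(J_l)>0$. Remove the mass of $b$ on $J_l$, and add mass $y$ at each of the points

$$
\tfrac18,\qquad z_l,\qquad z_l+\tfrac12+\tfrac1{8k}.
$$

None of these points is in $J_l$, and every other rare interval contains at least one of them. Multiply the resulting measure by $\rho=b(1)/(b(1)+2y)$, and call the result $b'$.

Then $b'\in\Theta$, $b'(1)=b(1)$ and $b'(J_l)=0$. On every other rare interval $I$,

$$
\rho\,b(I)\le b'(I)\le b(I)+3y .
$$

Also $\log(1/\rho)\le16y$, and no count on $J_l$ is observed. Hence

$$
F(b')-F(b)\ge wy-16y\,\xi_n(\text{rare})-3y\,\mu_n^o(\text{rare})\ge(500-480)pqy>0,
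$$

which contradicts $b\in\mathcal S$.

**EM cannot leave $\mathcal S$.** Let $a\in\mathcal S$, and let $b$ maximize $Q_n(\cdot\mid a)$. Since $a(J_l)=0$, we have $\mu_n^mD(a,b)\ge2w\,b(J_l)$. By (15),

$$
0\le\ell_n(b)-\ell_n(a)-2w\,b(J_l)\le F(b)-F(a).
$$

So $b\in\mathcal S$.

**The error on $\mathcal S$.** For $b\in\mathcal S$, put $e(z)=b(z)-z$. The inequality $\alpha^2+(\beta-\alpha)^2\ge(\alpha^2+\beta^2)/3$ gives

$$
\|b-\Lambda^*\|^2\ge\frac q{3k}\sum_{i=1}^k\big\{e(z_i)^2+e(z_i+\tfrac12)^2\big\}.
$$

The function $b$ takes a single value at the $k+1$ points $z_l,\dots,z_k,z_1+\frac12,\dots,z_l+\frac12$. These points are at least $1/(8k)$ apart. Their squared distances from any constant therefore sum to at least

$$
\frac{k(k+1)(k+2)}{12(8k)^2}\ge\frac k{768}.
$$

Thus $\|b-\Lambda^*\|^2\ge q/2304$. For $p\le p_0$, the number $q$ is at least an absolute constant times $\min\{1,\log(1/p)/(np^2)\}$. Any $\Lambda^{(0)}\in\mathcal S$ has the required property. ∎

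### B.3. Proof of Part (c)

For the upper bound, integrate the tail bound of Theorem 2 and use $\Delta_n^2\le k_0U^2$.

For the lower bound, note that $\|\bar\Lambda^{(t)}-\Lambda^*\|\le\epsilon^tU\sqrt{k_0}$. Apply (a) to the $t$-th iterate from a fixed start and let $t\to\infty$. This bounds $\sup_{\mathcal P_p}\mathbb E\Delta_n^2$ below by a constant times $\min\{1,(np)^{-2/3}\}$.

That bound suffices if $np<N_0$. It also suffices if $p>p_0$ or $p\ge n^{-1/5}$, since then $\log n/(np^2)\le C(np)^{-2/3}$. In the remaining case $\log(1/p)\ge(\log n)/5$, and (b) supplies the second term on letting $t\to\infty$. ∎

## C. Proofs of the Remaining Results

### C.1. Proof of Proposition 2

We may assume that $\mu_n^mD(g,\Lambda^{(0)})<\infty$. Then $\Lambda^{(0)}$ is positive on all missing intervals, and by induction so is every iterate. Take $h=g$ in (4) and use $y-1\ge\log y$ twice. For consecutive iterates $a,b$, this gives

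$$
\ell_n(g)-\ell_n(b)\le\mu_n^mD(g,a)-\mu_n^mD(g,b).
$$

By (15), $\ell_n(\Lambda^{(t)})$ is nondecreasing for $t\ge1$. Summing over the first $t$ steps yields

$$
\ell_n(g)-\ell_n(\Lambda^{(t)})\le\mu_n^mD(g,\Lambda^{(0)})/t .
$$

For any $b\in\Theta$, let $u=\log(g/\max(b,\theta))$. Then $|u|\le|g-b|/\theta$ and

$$
\ell_n(g)-\ell_n(b)\ge\xi_nu-\mu_n^o(g-b).
$$

The right side has mean $p\mu(gu-g+b)$, which is at least $p\|g-b\|^2/(2U)$ by (11). Apply Lemma 3 with a constant Lipschitz bound and small $\gamma$. With probability at least $1-e^{-x}$, uniformly in $b$,

$$
\ell_n(g)-\ell_n(b)\ge\frac p{4U}\|g-b\|^2-Cp\Big[(np)^{-2/3}+\frac x{np}\Big].
$$

Taking $b=\Lambda^{(t)}$ finishes the proof. ∎

### C.2. Proof of Theorem 4

Constants may now depend on $\kappa$. There is a function $\pi$ of intervals, with $p\le\pi\le\min(1,\kappa p)$, such that

$$
\mathbb E\mu_n^o=\pi\mu,\qquad\mathbb E\mu_n^m=(1-\pi)\mu,\qquad\mathbb E\xi_n=\pi g\mu .
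$$

Lemma 2 remains valid, because its proof uses only a lower bound on the response probability. Lemma 3 still applies to $\xi_n$ and $\mu_n^o$ with $w=p$, after enlarging $B_1$.

Follow Appendix A.4 with $f=h$ and $s=1/2$. Then $h\ge sc$ and $\eta\le pv$, and $L$ is a constant. Steps 1 and 2 hold with the same $G''$ and with

$$
G'=\xi_n\Big(u+\frac{u^2}{2+L}\Big)-\mu_n^o(h-b)-\frac p2\mu_n^m(hu-h+b).
$$

The population value of $G'$ is

$$
\bar G'=\mu\Big[\frac{\pi gu^2}{2+L}+\pi(g-h)u+\Big(\pi-\frac{p(1-\pi)}2\Big)(hu-h+b)\Big].
$$

By (11) and the inequality $|(g-h)u|\le cu^2/(4L)+L(g-h)^2/c$,

$$
\bar G'\ge p\Big[\frac{c\|u\|^2}{4L}+\frac{\|h-b\|^2}{4U}\Big]-Cp\|h-g\|^2 .
$$

Step 4 applies with $\varphi_2=hu/(UL)$. Put $W_t=\mu_n^mV(h,\Lambda^{(t)})$ for $t\ge0$. Lemma 1, with $\Theta'=\Theta_n$, now gives

$$
\Big(1+\frac p2\Big)W_t+c_1p\|\Lambda^{(t)}-h\|^2\le W_{t-1}+Cp\big\{r_n(x)^2+\|h-g\|^2\big\}. \tag{16}
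$$

For every initialization, $W_0\le k_0U\{\log(U/\eta)+2\}\le C\log(e/p)$. Iterating (16),

$$
W_t\le C\big[\log(e/p)(1+p/2)^{-t}+r_n(x)^2+\|h-g\|^2\big].
$$

If $\kappa p\ge1/2$, then (16) gives the same bound for $\|\Lambda^{(t)}-h\|^2$. Otherwise $1-\pi\ge1/2$, so (14) holds and gives that bound. The triangle inequality proves the first claim.

For the second claim, $g$ and $h$ are fixed. Every use of Lemma 3 therefore involves only $b\in\Theta_n$ and a constant Lipschitz bound. At the points of the net, Bernstein's inequality, (7) and a union bound give

$$
|(\nu_n-\nu)\varphi|\le\tfrac12\gamma w\|\varphi\|^2+C_\gamma\frac{d\log n+x}n .
$$

Moving $b$ to the nearest net point changes $\varphi$ by at most $C/n$ uniformly. By Bernstein's inequality, $\nu_n1+\nu1\le C(1+x/n)$ with probability at least $1-e^{-x}$. The last display thus extends to all $b\in\Theta_n$, with $\gamma$ in place of $\gamma/2$ and a larger $C_\gamma$. Using it in place of Lemma 3 completes the proof. ∎
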